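# A Threshold Theorem for Sampling on Imperfect Dynamical Accelerators

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising machines and other dynamical accelerators (DXs) sample by relaxing to the Gibbs distribution of a programmed energy. Static errors in their components change that distribution, and a longer run does not remove the bias. When a problem is programmed directly, the required component precision grows with both the problem size and the desired accuracy.

We prove that constant precision suffices. Every bounded-degree Gibbs distribution on $n$ bits can be compiled into a bounded-degree Ising model with bounded couplings whose locally decoded equilibrium is within $\varepsilon$ of the target. The guarantee holds simultaneously for all static perturbations of the fields, couplings and temperature below an absolute constant, including crosstalk. For targets with bounded interactions, the overhead in spins and in equilibrium decorrelation time is polylogarithmic in $n/\varepsilon$. A second compilation converges from every initial state with polynomial slowdown. Both results hold for single-spin dynamics and for Langevin diffusion, without calibration or feedback.

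## 1 Introduction

Reliable computation does not require reliable components. Von Neumann (1956) showed that noisy gates compute accurately once their error rate is below a constant, and the analogous threshold theorem underlies quantum computing (Aharonov & Ben-Or, 2008). We know of no such theorem for machines that compute by reaching thermal equilibrium.

The characteristic fault of these machines is static: every coupler differs slightly from its programmed value. Albash et al. (2019) argued that such errors prevent Ising machines from scaling without error correction. Burns, Hou & Huang (2025) modeled hybrid DX algorithms as block Langevin diffusions, and their accuracy bound contains a bias caused by device variation. They also note that a model prepared on one device may need retraining on another. This raises a basic question. Can a device of fixed precision produce arbitrarily accurate samples from arbitrarily large problems?

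If the digital host may compute freely, it can ignore the device. We therefore restrict the host severely. It programs one time-independent energy and later reads each output bit from a small group of spins. It never learns the errors or intervenes in the dynamics.

Redundancy alone does not help. If a bit is stored in many aligned spins, stray fields on those spins add up and bias it further. Our approach is to *hide* the sample from every small set of spins, so that no local error can favor one sample over another. The target probabilities are then represented by numbers of configurations instead of energies.

Our contributions are the following:

1. We prove a threshold theorem with polynomial slowdown that holds from every initial state (Theorem 1).
2. We reduce the overhead in spins and in equilibrium decorrelation time to polylogarithmic (Theorem 2).
3. We transfer both results to Langevin diffusions with smooth potentials (Corollary 1).

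## 2 Background

### 2.1 Related Works

Convergence of ideal block samplers has been studied under log-concavity (Ascolani et al., 2024) and isoperimetry (Goyal et al., 2025). Those results assume that the energy is implemented exactly.

The closest work on analog errors uses repetition codes for annealers (Young et al., 2013; Pudenz et al., 2014; Pearson et al., 2019). Repetition averages independent errors, but a common error in all copies of a coupler survives it. Aifer et al. (2024) reduce rounding errors in Gaussian samplers from first to second order. De las Cuevas & Cubitt (2016) construct universal spin models with accurately chosen couplings. Wegner's gauge theory stores information that is invisible locally (Wegner, 1971; Poulin et al., 2019), which is the physical precedent for our approach. Thresholds under postselection (Aliferis et al., 2008) are a related result for quantum circuits.

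Several of our ingredients are borrowed. The hiding gadget is a bounded-degree variant of the private circuits of Ishai, Sahai & Wagner (2003). Duc et al. (2014) connected such circuits to weak leakage from every wire. Our clocked updates use reversible and Brownian computation (Bennett, 1973; 1982), and the variance decomposition follows the two-scale method (Lu & Yau, 1993). The new step is to make privacy amplify the precision of a Gibbs measure, repeatedly and with control of its dynamics.

### 2.2 Dynamical Accelerators

Energies are measured in units of the temperature, and $\pi_H\propto e^{-H}$. An **$(r,W)$-program** is an energy $H=\sum_cH_c$ on $\{0,1\}^n$ in which each term reads at most $r$ bits, each bit is read by at most $r$ terms, and $0\le H_c\le W$. An **Ising machine** implements
$$\widehat H(\sigma)=\sum_i h_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{0,1\}^N .$$
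A physical device implements $\widehat H+V$ for an unknown $V$.

**Definition 1.** A perturbation $V=\sum_{X\neq\emptyset}V_X(\sigma_X)$ is **$\eta$-small** if
$$\sum_{X\ni i}\eta^{-|X|}\|V_X\|_\infty\le1\qquad\text{for every bit } i .$$

The sets $X$ are arbitrary. For $\eta\le 1$, the definition includes all field and coupling errors with $|\Delta h_i|+\sum_j|\Delta J_{ij}|\le\eta^2$, even between spins that should be uncoupled. On a machine with bounded degree and couplings, it also includes a small constant error in the temperature. The total perturbation may be of order $N$. A sum of two $\eta$-small perturbations is $2\eta$-small.

### 2.3 Relaxation to Equilibrium

The device runs continuous-time Metropolis dynamics, with each spin attempting flips at rate one. For a law $\Pi$, the Dirichlet form is
$$\mathcal E(f)=\sum_{\{\sigma,\sigma'\}}\min\{\Pi(\sigma),\Pi(\sigma')\}\,(f(\sigma)-f(\sigma'))^2,$$
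summed over pairs that differ in one bit. Heat-bath rates change this form by at most a factor of two. We say that $\Pi$ satisfies $\mathrm{PI}(\tau,\varepsilon)$ if
$$\operatorname{Var}_\Pi f\le\tau\,\mathcal E(f)+\varepsilon\,(\operatorname{osc}f)^2\qquad\text{for all }f,$$
where $\operatorname{osc}f=\sup f-\inf f$. This is a weak Poincaré inequality (Röckner & Wang, 2001). The **relaxation time** $\tau(\Pi)$ is the least $\tau$ that works with $\varepsilon=0$. Testing a single bit shows $\tau(\Pi)\ge1/2$.

Let $P_t$ be the semigroup. Differentiating the variance shows that $\mathrm{PI}(\tau,\varepsilon)$ implies
$$\operatorname{Var}_\Pi(P_tf)\le(e^{-2t/\tau}+\varepsilon)(\operatorname{osc}f)^2,\qquad 
\mathrm{TV}(\mu_0P_t,\Pi)^2\le\chi^2(\mu_0\Vert\Pi)\,(e^{-2t/\tau}+\varepsilon).\tag{1}$$

## 3 Main Results

### 3.1 Error Correction as Simulation

A **decoder** maps physical configurations to logical ones. We say that $H'$ at precision $\eta'$ **simulates** $H$ at precision $\eta$ with slowdown $S\ge1$ if, for one fixed decoder and every $\eta'$-small $V$:

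- the decoded law of $\pi_{H'+V}$ is $\pi_{H+V'}$ for some $\eta$-small $V'$;
- if $\pi_{H+V'}$ satisfies $\mathrm{PI}(\tau,\varepsilon)$ with $\tau\ge1$, then $\pi_{H'+V}$ satisfies $\mathrm{PI}(S\tau,\varepsilon)$.

Simulations compose, and their slowdowns multiply.

There are **absolute** constants $\delta>0$ and $C_0$ for which all statements below hold. A **standard machine** is an Ising machine whose degree and coefficient magnitudes are at most $C_0$. The constant $C$ depends only on $r$.

**Proposition 1 (Precision Amplification).** *Let $0<\eta<1$ and $L=2+\log(1/\eta)$. Every $(r,\log(1/\eta))$-program on $n$ bits is simulated at precision $\eta$ by a standard machine at precision $\delta$. The machine has at most $nL^{C\log L}$ spins, and the slowdown is at most $e^{CL}$.*

The proof, in Appendix C, alternates two encodings. The first stores each bit as a parity and replaces energies by counting. It improves the precision but needs stronger couplings. The second is a repetition code, which supplies strong couplings from weak ones at a small loss of precision. Together they square the error.

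### 3.2 Convergence from Every Initial State

Fix an $(r,W)$-program $H$ on $n$ bits and $0<\varepsilon<1/2$. Write
$$\pi=\pi_H,\qquad \Lambda=2+W+\log(n/\varepsilon).$$
A decoder is **local** if each output bit is computed from its own group of at most $\Lambda^C$ spins, by a circuit of size $\Lambda^C$. The groups must be disjoint, and the circuits must be independent of $V$ and of the values of the terms $H_c$.

**Theorem 1 (Threshold Theorem).** *There are a standard machine $\widehat H$ on $N\le n\Lambda^{C\log\Lambda}$ spins and a local decoder with the following property. For every $\delta$-small $V$, the law $\Pi=\pi_{\widehat H+V}$ and its decoded law $\widehat\pi$ satisfy*
$$e^{-\varepsilon}\le\frac{\widehat\pi(s)}{\pi(s)}\le e^{\varepsilon}\quad\text{for all }s,\qquad\qquad \tau(\Pi)\le\Big(\frac{ne^{W}}{\varepsilon}\Big)^{C}\tau(\pi).$$

Since $\min\Pi\ge e^{-O(N)}$, the device is within $\varepsilon$ of equilibrium after time $O(\tau(\Pi)(N+\log(1/\varepsilon)))$ from any initial state. For bounded $r$ and $W$, polynomial-time sampling on an ideal device therefore implies polynomial-time sampling on a device of constant precision.

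### 3.3 Polylogarithmic Overhead

In Theorem 1, changing a logical bit requires crossing an energy barrier. Appendices D and E remove the barrier. Each logical bit receives a clock, itself made of spins, whose thermal motion carries out a hidden reversible update.

**Theorem 2 (Threshold Theorem with Polylogarithmic Overhead).** *There are a standard machine $\widehat H$ on $N\le n\Lambda^{C}$ spins and a local decoder such that, for every $\delta$-small $V$,*
$$\mathrm{TV}(\widehat\pi,\pi)\le\varepsilon\qquad\text{and}\qquad \pi_{\widehat H+V}\text{ satisfies }\mathrm{PI}\big(\Lambda^C\tau(\pi),\varepsilon\big).$$

By (1), equilibrium correlations of all bounded observables fall to $O(\varepsilon)$ in time $\Lambda^{C+1}\tau(\pi)$. The same estimate gives convergence from a warm start.

**Observations:** Rounding the coefficients to a fine enough constant mesh is a tolerated perturbation. After halving $\delta$, each coupler therefore needs only $O(1)$ bits. One program gives the same output distribution, up to $2\varepsilon$, on every device within tolerance. The accuracy statements make no assumption on the mixing of $\pi$, so they cover spin glasses at low temperature.

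### 3.4 Langevin Devices

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-w]$ and to $1$ on $[w,\infty)$. Apply it coordinatewise and consider
$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dB_t,\qquad U(x)=\tfrac12\|x\|^2+\widehat H(\chi(x))+V(x).$$
Here $V$ is smooth, and Definition 1 applies to it verbatim. The host reads only the signs of the coordinates.

**Corollary 1.** *For sufficiently small absolute constants $w,\delta'>0$, the conclusions of Theorems 1 and 2 hold for this diffusion and every $\delta'$-small $V$, with $\Pi\propto e^{-U}$ and Dirichlet form $\int\|\nabla f\|^2d\Pi$.*

## 4 An Illustrative Example

Take $n$ independent fair bits. If they are programmed directly, a stray field $h$ on every spin causes a total variation error of order $\min\{1,h\sqrt n\}$. Accuracy $\varepsilon$ thus requires $h=O(\varepsilon/\sqrt n)$.

Now store each bit as the parity of $k$ uncoupled spins. Under arbitrary fields of size at most $h$, its bias is at most $\tanh^k(h/2)$. Hence $k=O(\log(n/\varepsilon))$ suffices at constant $h$. The theorems obtain comparable protection when the bits interact and the interactions are also imperfect.

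Some overhead is necessary. Fix a bounded-degree graph and a decoder. After rounding, there are only $e^{O(N)}$ standard machines on that graph. There are $\Omega(1/\varepsilon)$ coins at mutual distance greater than $2\varepsilon$, so even one output bit requires $N=\Omega(\log(1/\varepsilon))$.

## 5 Conclusion

**Findings:** Static errors in the energy do not impose an accuracy floor on equilibrium sampling. Below a constant threshold they can be suppressed by compilation alone, with polylogarithmic overhead in spins and decorrelation time.

**Limitations:** Theorem 2 does not bound burn-in from a cold start. Theorem 1 does, at polynomial cost. The errors must be static perturbations of an energy, so the non-gradient drifts allowed by Burns et al. (2025) are not covered. The overhead exponents depend on the degree of the target, and the machine has no prescribed spatial layout. The constants are far from practical.

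**Directions for Future Work:** The main open problem is to obtain polylogarithmic slowdown from every initial state. Thresholds for nonreciprocal couplers and for planar devices are also natural targets.

## Supplementary Materials

Appendix A shows how to remove one layer of encoding, and Appendix B constructs the hiding gadget. Appendix C proves Proposition 1 and Theorem 1. Appendices D and E prove Theorem 2, and Appendix F proves Corollary 1.

For a set $B$ of physical bits, $\operatorname{Var}_B$ is the variance conditional on the other bits, and $\mathcal E_B$ is the part of $\mathcal E$ coming from flips in $B$. Constants may change from line to line.

## A Removing One Layer of Encoding

### A.1 Encodings

An **encoding** consists of logical bits $s$ with weights $P(s)$, independent **seeds** $\omega_u\sim\nu_u$, a physical configuration $\Phi(s,\omega)$, and an energy $G=\sum_cG_c(s,\omega)$. Logical bits and seeds are together called **variables**. Each value of a seed is designated **typical** or **rare**. For parameters $\Delta,m\ge1$ and $\eta>0$, we require:

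- **(E1)** Each physical bit depends on at most $\Delta$ variables. Each variable affects at most $\Delta$ physical bits, and shares a term $G_c$ with at most $\Delta$ variables, counting itself.
- **(E2)** Each $G_c\in[0,\infty]$ vanishes when all its seeds are typical, and is finite when at least one is. It does not distinguish typical values of a seed, and does not increase when a rare value is replaced by a typical one.
- **(E3)** Each seed is rare with $\nu_u$-probability $\rho_u\le\eta^m$.

For an $\eta$-small $V$, put
$$\mu(s,\omega)\propto P(s)\,\nu(\omega)\,e^{-G(s,\omega)-V(\Phi(s,\omega))}.$$
Let $\bar\mu$ be the marginal of $s$, and $\mu_s$ the conditional law of $\omega$.

A **fault pattern** is a set $R$ of seeds together with a set $\mathcal F$ of supports of terms of $V$. Its **size** is $m|R|+\sum_{X\in\mathcal F}|X|$. Its **amplitude** is the following function of $s$:
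$$\mathbb E_\nu\Big[e^{-G}\prod_{X\in\mathcal F}(e^{-V_X}-1)\ \Big|\ \text{the set of rare seeds is }R\Big].$$
Let $\mathcal T_i$ be the event that all seeds sharing a term $G_c$ with $s_i$ are typical. Write $s^i$ for $s$ with bit $i$ flipped.

**Lemma 1 (Elimination).** *Suppose that $\theta=30\Delta^2\eta$ is below a sufficiently small absolute constant.*

*(a) If every pattern of size $v$ has an amplitude depending on at most $\alpha v$ logical bits, then $\bar\mu\propto Pe^{-V'}$ for a $\theta^{1/\alpha}$-small $V'$.*

*(b) If every pattern of size less than $k$ has an amplitude that is constant on the support of $P$, then $\operatorname{osc}\log(\bar\mu/P)\le2\theta^k\cdot\#\{\text{variables}\}$ on that support.*

*(c) If $\bar\mu$ satisfies $\mathrm{PI}(\tau,\varepsilon)$ with $\tau\ge1$, then*
$$\operatorname{Var}_\mu F\le C\Delta^2\tau\,\mathcal D(F)+\varepsilon(\operatorname{osc}F)^2,$$
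*where $C$ is absolute and*
$$\mathcal D(F)=\sum_u\mathbb E_\mu\operatorname{Var}_{\omega_u}F+\sum_i\sum_{s,\omega}\mathbf 1_{\mathcal T_i}\min\{\mu(s,\omega),\mu(s^i,\omega)\}\big(F(s,\omega)-F(s^i,\omega)\big)^2 .$$

For continuous seeds, sums over $\omega$ are integrals.

### A.2 Proof of Parts (a) and (b)

We use the cluster expansion of Kotecký & Preiss (1986), in the form given by Friedli & Velenik (2017, Chapter 5). Let $Z$ be the sum of $\prod w(\gamma)$ over pairwise compatible families of polymers, and write $\gamma'\not\sim\gamma$ for incompatibility. Suppose that $|w|\le y$ and
$$\sum_{\gamma'\not\sim\gamma}y(\gamma')e^{a(\gamma')}\le a(\gamma)\qquad\text{for all }\gamma .$$
Then $\log Z=\sum_\Gamma\varphi(\Gamma)\prod_{\gamma\in\Gamma}w(\gamma)$, summed over finite multisets of polymers. The coefficients $\varphi$ do not depend on $w$, and
$$\sum_{\Gamma\ni\gamma}|\varphi(\Gamma)|\prod_{\gamma'\in\Gamma}y(\gamma')\le y(\gamma)e^{a(\gamma)} .$$

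Call the elements of a pattern **items**. An item $X$ has size $|X|$ and bound $\epsilon_X=2\|V_X\|_\infty$, and its **footprint** is the set of variables affecting $\sigma_X$. An item $u$ has size $m$ and bound $\epsilon_u=2\eta^m$, and its footprint consists of $u$ and the variables sharing a term $G_c$ with it. An item $x$ of size $|x|$ has at most $\Delta|x|$ variables in its footprint. For every variable $v$,
$$\sum_{x:\,v\in\operatorname{fp}(x)}\epsilon_x\eta^{-|x|}\le4\Delta.\tag{2}$$

A polymer is a pattern whose items are connected through overlapping footprints. Two polymers are compatible if their footprints are disjoint. Expand $\mathbb E_\nu e^{-G-V}$ over the set of rare seeds and over the factors $e^{-V_X}-1$. Every nonzero $G_c$ has all its variables in the footprint of a rare seed. By independence, the expansion is $\prod_u(1-\rho_u)$ times a polymer partition function. The weight $w_\gamma(s)$ is the amplitude of $\gamma$ times $\prod_{u\in\gamma}\rho_u/(1-\rho_u)$. Since $G\ge0$, we have $|w_\gamma|\le\prod_{x\in\gamma}\epsilon_x$.

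Write $|\gamma|$ for the size and set $y(\gamma)=\theta^{-|\gamma|}\prod_{x\in\gamma}\epsilon_x$. We claim that
$$\sum_{\gamma:\,v\in\operatorname{fp}(\gamma)}y(\gamma)e^{|\gamma|}\le1/\Delta.\tag{3}$$
Induct on the maximum number of items. Removing an item $x$ whose footprint contains $v$ leaves polymers attached at distinct variables of $\operatorname{fp}(x)$. By (2), the sum is therefore at most
$$\sum_{x:\,v\in\operatorname{fp}(x)}\epsilon_x(e/\theta)^{|x|}(1+1/\Delta)^{\Delta|x|}\le4\Delta\,\frac{e^2\eta}{\theta}\le\frac1\Delta .$$

Inequality (3) verifies the convergence condition with $a(\gamma)=|\gamma|$. Let $\Psi_\Gamma(s)$ be the terms of the expansion, and $|\Gamma|$ the total size. Then
$$\sum_{\Gamma:\,v\in\operatorname{fp}(\Gamma)}\theta^{-|\Gamma|}\|\Psi_\Gamma\|_\infty\le1 .$$
In case (a), $\Psi_\Gamma$ depends on a set $Y\subseteq\operatorname{fp}(\Gamma)$ of at most $\alpha|\Gamma|$ logical bits. Grouping terms by $Y$ proves the claim, because $\theta^{-|Y|/\alpha}\le\theta^{-|\Gamma|}$. In case (b), only terms with $|\Gamma|\ge k$ vary with $s$, and we sum over $v$. ∎

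### A.3 Proof of Part (c)

Fix $s$. By (E2), the conditional law of $\omega_u$ is obtained from $\nu_u$ by two reweightings. The factor from $G$ is $1$ on typical values and at most $1$ on rare ones. The factor from $V$ lies in $[e^{-\Delta\eta},e^{\Delta\eta}]$. Thus $\omega_u$ is conditionally rare with probability at most $C\eta$.

Changing another seed $v$ changes this conditional law in total variation by at most
$$C\eta\,\mathbf 1\{u,v\text{ share a term }G_c\}+C\sum_{X:\,u,v\in\operatorname{fp}(X)}\|V_X\|_\infty .$$
The row and column sums are at most $C\Delta^2\eta\le1/2$. This is Dobrushin's condition, which implies (Wu, 2006)
$$\operatorname{Var}_{\mu_s}F\le2\sum_u\mathbb E_{\mu_s}\operatorname{Var}_{\omega_u}F.\tag{4}$$

For $s$ and $s^i$ in the support of $P$, define a law on seeds by $\lambda\propto\mathbf 1_{\mathcal T_i}\sqrt{\mu_s\mu_{s^i}}$. On $\mathcal T_i$, flipping $s_i$ leaves $G$ unchanged. Hence
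$$\psi_{s,i}:=\frac{d\lambda}{d\mu_s}\propto\mathbf 1_{\mathcal T_i}\exp\Big(\tfrac12V(\Phi(s,\omega))-\tfrac12V(\Phi(s^i,\omega))\Big).$$
Since $\mu_s(\mathcal T_i)\ge1/2$, we have $\psi_{s,i}\le C$. Its oscillation in seed $u$ is at most
$$C\,\mathbf 1\{u,s_i\text{ share a term }G_c\}+C\sum_{X:\,u,s_i\in\operatorname{fp}(X)}\|V_X\|_\infty .$$
This matrix has row and column sums at most $C\Delta$. By (4), $\operatorname{Var}_{\mu_s}(\sum_ia_i\psi_{s,i})\le C\Delta^2\sum_ia_i^2$. By duality,
$$\sum_i\operatorname{Cov}_{\mu_s}(F,\psi_{s,i})^2\le C\Delta^2\operatorname{Var}_{\mu_s}F.\tag{5}$$

For $\bar F(s)=\mathbb E_{\mu_s}F(s,\cdot)$, we have
$$\bar F(s)-\bar F(s^i)=\mathbb E_\lambda[F(s,\cdot)-F(s^i,\cdot)]-\operatorname{Cov}_{\mu_s}(F,\psi_{s,i})+\operatorname{Cov}_{\mu_{s^i}}(F,\psi_{s^i,i}).$$
Square this identity and sum with weights $\min\{\bar\mu(s),\bar\mu(s^i)\}$. Using $\lambda\le C\min\{\mu_s,\mu_{s^i}\}$, (4) and (5), the Dirichlet form of $\bar F$ is at most $C\Delta^2\mathcal D(F)$. The claim follows from $\operatorname{Var}_\mu F=\mathbb E\operatorname{Var}_{\mu_s}F+\operatorname{Var}_{\bar\mu}\bar F$. ∎

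### A.4 Returning to Single Flips

Suppose that $F=f\circ\Phi$ and that $\Phi$ maps $\mu$ to $\Pi$. Each summand of $\mathcal D(F)$, indexed by $u$ or $i$, compares two physical configurations. They agree outside the set $B$ affected by that variable, and each has law at most $\Pi$. Subtracting the conditional mean shows that
$$\text{this summand is at most }4\,\mathbb E_\Pi\operatorname{Var}_Bf.\tag{6}$$

The next lemma is the standard cutwidth bound (Berger et al., 2005).

**Lemma 2.** *Let $\Pi=\pi_{H+V}$, where $V$ is $\eta$-small, and let $B$ be an ordered set of bits with $\eta|B|\le1$. Suppose that the terms of $H$ crossing any one cut of the order have total oscillation at most $E$, and that the same holds for the terms containing any one bit. Then $\mathbb E_\Pi\operatorname{Var}_Bf\le C|B|e^{3E}\mathcal E_B(f)$.*

*Proof.* Let $p$ be a conditional law on $B$. Join $\sigma$ to $\sigma'$ by changing bits in order. At a given step, let $\xi$ be the current hybrid and $\xi'$ the complementary hybrid. They determine $(\sigma,\sigma')$, and $p(\sigma)p(\sigma')\le Ce^{2E}p(\xi)p(\xi')$. Summing over $\xi'$ bounds the load on the edge by $Ce^{2E}p(\xi)$. One flip changes $p$ by a factor of at most $Ce^E$. Cauchy–Schwarz along the path completes the proof. ∎

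## B Hidden Circuits

### B.1 The Gadget

Arithmetic in this subsection is modulo two. A circuit is a system of equations on **wires**: NAND gates $o=1+ab$, and tests $ab=1$. We allow $a=b$. Copying through pairs of NAND gates keeps the fan-out bounded.

Store each wire $a$ in a **register** $(a_1,\dots,a_k)$ whose parity is its value. For each equation, introduce bits $A_{pq},B_{pq}$ for $1\le p,q\le k$, and a bit $f_e$ on each edge of the $k\times k$ grid. With the conventions $A_{p0}=a_p$ and $B_{0q}=b_q$, impose
$$A_{pq}=A_{p,q-1},\qquad B_{pq}=B_{p-1,q},\qquad \sum_{e\ni(p,q)}f_e=A_{pq}B_{pq}+\mathbf 1_{p=q}\,o_p+\mathbf 1_{p=q=k}.\tag{7}$$
For a test, omit $o_p$. Each constraint reads at most seven bits. Given the copy constraints, the vertex constraints sum to the original equation.

List the copy constraints first. Then list the vertices from the leaves to the root of a spanning tree rooted at $(k,k)$. Each constraint except the last has a **pivot**: a bit that it determines and that occurs in no earlier constraint. The pivot is the new copy, or the edge to the parent. If $o$ is a new wire, the last constraint has pivot $o_k$. If the wire equation already holds, the last constraint is **redundant**. In particular, all satisfying wire assignments have the same number of physical solutions.

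Give **index** $p$ to the register bits with subscript $p$, to the bits $A_{pq}$ and $B_{qp}$, and to the edges within row $p$ or column $p$. Each bit has exactly one index.

**Lemma 3 (Hiding).** *Let $z,z'$ be satisfying wire assignments and let $p\le k$. There is a bijection between their physical solutions that changes only bits of index $p$. It fixes the registers of wires on which $z$ and $z'$ agree.*

*Proof.* Flip bit $p$ in every register whose value changes, and update its copies. In each grid, the right-hand sides of (7) change only on row $p$ and column $p$. The number of changes is even, because both assignments satisfy the equation. This row and column form a tree. So there is a unique set of their edges with odd degree at exactly the changed vertices. Flip those edges. The same procedure from $z'$ to $z$ is the inverse. ∎

### B.2 Energies as Counts

For a term $H_c$ with values in $[0,K]$, set $M_c(s)=\lceil2^ge^{-H_c(s)}\rceil$. Then
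$$0\le\log M_c(s)-g\log2+H_c(s)\le2^{-g}e^K.\tag{8}$$
The **tester** for $c$ has $g$ new input wires representing an integer $U_c$, and tests $U_c\le M_c(s)-1$. It scans the digits in $g$ stages of size $O_r(1)$. Each stage passes only the inputs of $H_c$ and one comparison bit to the next.

Given the registers of the logical bits, the number of physical solutions of the tester is a constant multiple of $M_c(s)$. We regard all its other bits as belonging to the tester.

## C Proofs of Proposition 1 and Theorem 1

### C.1 Squaring the Error

**Lemma 4.** *There is an absolute constant $r_*$, and for each $r$ a constant $A(r)$, with the following property. Fix $r$ and $A$. For all sufficiently small $\eta$, every $(r,A\log(1/\eta))$-program is simulated at precision $\eta^2$ by an $(r_*,A(r)\log(1/\eta))$-program at precision $\eta$. The number of bits grows by a factor $C\log(1/\eta)$, and the slowdown is $\eta^{-C}$, where $C=C(r,A)$.*

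*Proof.* Put $\zeta=\eta^{4/5}$.

**Step 1: Hiding.** Use registers of length $k=3r$ and one tester per term, and decode by parity. By (8), with $g=O(\log(1/\eta))$ we have
$$P(s):=\prod_cM_c(s)\propto e^{-H-V_0}$$
for a $\zeta^3$-small $V_0$. Let $H_1$ charge energy $K_1$ for each violated constraint. Its degree $d_1$ depends only on $r$, and each tester has $O(g)$ bits.

Given the logical registers, the partition function of tester $c$ is its number of solutions times $1+e_c$, where $0\le e_c\le2^{O(g)}e^{-K_1}$. Choose $K_1=O(\log(1/\eta))$ so that $e_c\le\zeta^{2rk}$. Since $e_c$ depends on at most $rk$ bits, $V_1=\sum_c\log(1+e_c)$ is $\zeta$-small.

The first $k-1$ bits of each logical register form a seed that is never rare. The conditional Gibbs law of a tester dominates $1-\zeta^k$ times the uniform law on its solutions. We generate it from a single seed. With probability $1-\zeta^k$ the seed is typical and gives a uniform solution. Otherwise it is rare and samples the remainder.

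Take $G=0$, $m=k$, $\Delta=O(g)$, and the $2\zeta$-small perturbation $V+V_1$, with $V_1$ entering with a minus sign so that the weight is $e^{-V}\prod_c(1+e_c)$. Then $\Phi$ maps $\mu$ exactly to $\pi_{H_1+V}$.

Fix a fault pattern $(R,\mathcal F)$. Call a logical bit **exposed** if one of its testers is rare, or if $\mathcal F$ reads at least $k$ bits from its register and testers together. The number of exposed bits is at most
$$r|R|+\frac rk\sum_{X\in\mathcal F}|X|,$$
which is one third of the size of the pattern.

If bit $i$ is not exposed, some index $p$ is unread in its register and testers. Flip bit $p$ of that register. For each of its testers and any two accepted values of $U_c$, one before and one after the flip, Lemma 3 matches the solutions without changing a bit that is read. Thus the amplitude does not depend on $s_i$.

Lemma 1(a) applies with $\alpha=1/3$. Including $V_0$, the logical perturbation is $2(60\Delta^2\zeta)^3$-small, and this quantity is at most $\zeta^{5/2}=\eta^2$.

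Each variable affects at most one logical register and its testers. Order the testers consecutively, stage by stage. Only $O_r(1)$ constraints cross any cut. Lemmas 1(c) and 2, with (6), give slowdown $\eta^{-C}$.

**Step 2: Repetition.** There is an absolute $d_*$ such that, for every $\ell$, some graph on $\ell$ vertices has degree at most $d_*$ and edge boundaries $|\partial S|\ge|S|$ for all $|S|\le\ell/2$ (Hoory et al., 2006).

Put $q=\lceil K_1/\log(1/\eta)\rceil$, and choose an odd $\ell\ge qd_1$ of order $qd_1$. Replace each bit of $H_1$ by such a graph, with energy $J$ for each disagreeing edge. Decode by majority. Replace each term by $q$ copies of weight $K_1/q\le\log(1/\eta)$, using every physical spin in at most one copy. We may take $r_*=\max\{7,d_*+1\}$.

Let $P=e^{-H_1}$. The seed of a block is its set $S$ of minority spins, which is typical when empty. For a term $c$ of $H_1$, set
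$$G_c=(\text{energy of its copies})-H_{1,c}(s)+\frac{K_1}{q}\,\#\{\text{minority spins read by these copies}\}.$$
This satisfies (E2), since correcting one spin changes one copy by at most $K_1/q$. The encoding reproduces the physical Gibbs law if
$$\nu(S)\propto\exp\Big(-J|\partial S|+\frac{K_1}{q}\,\#\{\text{spins of }S\text{ read by a copy}\}\Big).$$

Take $m=7d_1+1$ and $J=(m+2)\log(1/\eta)$. The displayed weight is at most $\eta^{(m+1)|S|}$, which gives (E3). A rare seed involves at most $m$ logical bits, and a term $V_X$ involves at most $|X|$. Thus Lemma 1(a) applies with $\alpha=1$ and $\Delta\le C$. The induced perturbation is $C\eta$-small, hence $\zeta$-small.

Each block meets terms of total range $O(\log(1/\eta))$, so the slowdown is again $\eta^{-C}$. Finally, $A(r)=m+2$ depends only on $r$. ∎

### C.2 Proof of Proposition 1

Choose a small absolute $\eta_*$ and put $\eta_j=\eta_*^{2^j}$. Let $j_0\ge2$ be the least index for which $\eta_{j_0}$ is below both $\eta$ and a sufficiently small constant depending on $r$. Then $\log(1/\eta_{j_0})\le CL$.

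Apply Lemma 4 successively at physical precisions $\eta_{j_0-1},\dots,\eta_0$. After two applications, its parameters are the absolute constants $r_*$ and $2A(r_*)$. Thus $\eta_*$ is independent of the target. The result is an $(r_*,K_*)$-program $H_*$ at precision $\eta_*$, with $K_*$ absolute. The size factor and slowdown are
$$\prod_{j<j_0}C\log(1/\eta_j)\le L^{C\log L},\qquad \prod_{j<j_0}\eta_j^{-C}\le e^{CL}.$$
Each level of the decoder has bounded fan-in, so each output reads $C^{j_0}\le L^{C'}$ spins.

It remains to make $H_*$ quadratic. We use the hidden units of Le Roux & Bengio (2008). For each term $H_c$ and each pattern $v$ of its inputs, add a bit $y$ with energy
$$y\,\big(\lambda\,d(\sigma,v)-b_v\big),\qquad 1+e^{b_v}=2e^{K_*-H_c(v)},$$
where $d$ is Hamming distance on those inputs. These quadratic terms replace $H_c$. Summing out the new bits gives $2e^{K_*-H_c(\sigma)}(1+O(e^{-\lambda}))$. For a large absolute $\lambda$, the error is $\eta_*/2$-small.

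Generate each hidden bit from an independent seed that is never rare. Lemma 1(a) applies with $G=0$, $\alpha=r_*$ and absolute $\Delta$. Choose $\delta$ so that $(30\Delta^2\delta)^{1/r_*}\le\eta_*/2$. Lemmas 1(c) and 2 give constant slowdown. ∎

### C.3 Proof of Theorem 1

Apply Proposition 1 with $\eta=\min\{e^{-W},\varepsilon/(2n)\}$. The induced perturbation has $\|V'\|_\infty\le n\eta\le\varepsilon/2$, which gives the density bounds. These bounds imply $\tau(\widehat\pi)\le e^{2\varepsilon}\tau(\pi)$, and the slowdown estimate completes the proof. ∎

## D Updates Without Energy Barriers

We first construct a system with hard constraints. Throughout this appendix, degrees and arities are $O_r(1)$.

**Lemma 5.** *There is a system of constraints on $N_0\le n\Lambda^C$ bits, with fields of size $O(\log\Lambda)$, a local decoder, and a precision $\eta_{\mathrm c}=\Lambda^{-C}$, such that the following hold for every $\eta_{\mathrm c}$-small $V$.*

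*(a) The Gibbs law $\Pi_0$ on valid configurations decodes to within $\varepsilon/4$ of $\pi$ in total variation.*

*(b) $\tau(\Pi_0)\le\Lambda^C\tau(\pi)$.*

*(c) Write the constraints as clauses, and charge energy $h$ for each violation. For a sufficiently large $h=\Lambda^C$, invalid configurations have probability at most $\varepsilon/4$.*

### D.1 Construction

Build the logical registers and testers with $g,k=C\Lambda$. Two logical bits are **neighbors** if they share a term. For a site $i$, consider the wires
$$x=(s_i,(U_c)_{c\ni i}).$$
Given the neighbors, the testers accept $M=\sum_{s_i}\prod_{c\ni i}M_c(s)$ values of $x$. Number these values in mixed radix.

Introduce a key $\kappa$ consisting of $O(\Lambda)$ free wires, with at least $M$ possible values. Let $\iota_\kappa$ send the value numbered $v$ to the value numbered $\kappa-v\bmod M$. This is an involution computed by a circuit of size $\Lambda^C$. For a uniform key, each accepted output has probability at least $1/(2M)$.

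Give site $i$ a **workspace** containing the key, new wires $y$, and three hidden circuits:

1. a circuit computing $y=\iota_\kappa(x)$;
2. a copy of the testers at $i$, applied to $y$;
3. a circuit computing $x=\iota_\kappa(y)$, whose outputs are the existing wires $x$.

List their $T\le\Lambda^C$ constraints in this order. Call this the **forward list**. Assuming the original testers, every constraint in it either has a pivot in the workspace or is redundant. The redundant ones close the tests in item 2 and the output gates in item 3.

Exchanging $x$ and $y$ gives the **backward list**. It has the same property assuming the testers for $y$, and it contains the original testers at $i$.

Give site $i$ a clock $t_i\in\{0,\dots,2T\}$, stored in unary. The clock determines which of these constraints are **on**:

- For $t_i\le T$, the original testers and the first $t_i$ forward constraints are on.
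- For $t_i\ge T$, the testers for $y$ and the first $2T-t_i$ backward constraints are on.

The two rules agree at $T$. A site is **active** if $t_i>0$, and we forbid neighboring active sites. A shared tester constraint is on unless one of its sites switches it off. Each constraint consults $O_r(1)$ clock bits, and each clock bit controls one constraint.

The pivots of the constraints that are off, taken in the relevant list, are called **masked**. Let $m_i(t)$ be their number. Set
$$\nu_i(0)=1-\eta_{\mathrm c},\qquad \nu_i(t)=\eta_{\mathrm c}/(2T)\quad(t>0).$$
Use fields on the unary bits to give clock value $t$ the weight $\nu_i(t)2^{-m_i(t)}$. These fields have size $O(\log\Lambda)$.

The unperturbed Gibbs law has the following description.

1. Draw a uniform solution $\widehat\sigma$ of all testers and all complete workspaces.
2. Independently draw the clocks from $\prod_i\nu_i$, conditioned on having no active neighbors.
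3. Replace the masked bits by independent uniform **mask bits**.

To verify this, fix the clocks. A valid configuration determines $\widehat\sigma$ by recomputing pivots in order, first at sites with $t_i>T$ and then at the others. So valid configurations correspond bijectively to pairs consisting of $\widehat\sigma$ and the masked values.

### D.2 Accuracy

Condition on the clocks and the mask bits. Apply Lemma 1 with the entire wire assignment $z$ as logical variable, and $P$ uniform on satisfying assignments. The seeds are the first $k-1$ bits of each register and the non-tree edges of each grid. Here $G=0$ and $\Delta\le\Lambda^C$.

A pattern of size less than $k$ misses some index. By Lemma 3, its amplitude is constant. Choose $\eta_{\mathrm c}$ so that $\theta\le1/e$ and Lemma 1 applies. Part (b) shows that $z$ is uniform up to a factor $\exp(\pm n\Lambda^Ce^{-k})$.

Decode site $i$ from its logical register if $t_i\le T$, and from the corresponding register of $y$ otherwise. For uniform $z$, the pair $(s,U)$ is uniform on accepted values and independent of the keys. Decoding applies the bijections $\iota_\kappa$ at pairwise non-neighboring sites, which preserves this law. Its $s$-marginal is proportional to $\prod_cM_c(s)$. Together with (8), this proves (a).

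### D.3 Relaxation at One Site

Let $B_i$ consist of the clock, logical register, testers and workspace at $i$. Condition on the other bits, with all neighbors inactive. We claim that the conditional law has relaxation time at most $\Lambda^C$.

The perturbation changes this law by a bounded factor, so we may omit it. Use one solution $\widehat\sigma$ and one set of mask bits to construct the configuration $\sigma_t$ at every clock value.

Consecutive configurations differ in one clock bit and at most one pivot. To switch a constraint on, first correct its pivot and then flip the clock bit. Reverse the order to switch it off. These flips stay valid and change probabilities by at most a factor $\Lambda^C$. Each clock value has probability at least $\Lambda^{-C}$. Hence
$$\mathbb E\big(f(\sigma_t)-f(\sigma_0)\big)^2\le\Lambda^C\mathcal E(f)\qquad\text{for all }t.\tag{9}$$

Let $\mathbf X$ be the physical bits of $x$ and its testers, and define $\mathbf Y$ likewise. At time $0$, the data bits outside $\mathbf X$ are independent and uniform. At time $2T$, the same holds outside $\mathbf Y$. Put
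$$f_0=\mathbb E[f(\sigma_0)\mid\mathbf X],\qquad f_1=\mathbb E[f(\sigma_{2T})\mid\mathbf Y].$$
The Poincaré inequality on the cube bounds $\mathbb E(f(\sigma_0)-f_0)^2$ and $\mathbb E(f(\sigma_{2T})-f_1)^2$ by $\Lambda^C\mathcal E(f)$.

Given $\mathbf X$, the key is uniform. Given also $y$, the bits $\mathbf Y$ form a uniform solution over $y$. So the conditional law of $\mathbf Y$ dominates half its marginal law, and
$$\operatorname{Var}f_0\le2\,\mathbb E(f_0-f_1)^2 .$$
Combining these bounds with (9) proves the claim.

### D.4 Global Relaxation

Now use $s$ as the logical variable, with $P=\prod_cM_c$. There is one seed for each logical register, each tester and each workspace. It generates the corresponding part of $\widehat\sigma$ and its mask bits. In a workspace, the bits that are not forward pivots are read directly from the seed.

Each clock is a further seed, rare when nonzero. The energy $G$ is infinite on neighboring active sites. This is an encoding with $m=1$ and $\Delta\le\Lambda^C$. By Appendix D.2, $\bar\mu/\pi$ is bounded above and below by constants. Lemma 1(c) gives
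$$\operatorname{Var}_{\Pi_0}f\le\Lambda^C\tau(\pi)\,\mathcal D(f\circ\Phi).$$

Consider a summand of $\mathcal D$ that changes a variable belonging to site $i$. In both configurations being compared, lower the neighboring clocks to zero, one step at a time. Every intermediate law is at most $\Lambda^C\Pi_0$. As in (9), the mean squared change of $f$ is at most $\Lambda^C\sum_{j\sim i}\mathcal E_{B_j}(f)$.

All pivots in the neighboring workspaces are now masked. The two configurations therefore agree outside $B_i$. Subtract the conditional mean on $B_i$ and apply Appendix D.3. The remaining difference contributes at most $\Lambda^C\mathcal E_{B_i}(f)$. Each bit belongs to $O_r(1)$ of the sets involved, so summing proves (b).

### D.5 Finite Penalties

Take a configuration with $v\ge1$ violated clauses. Let $S$ contain every site $i$ for which a violated clause reads a bit of $B_i$. Let $S^+$ consist of $S$ and its neighbors.

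Reset the clocks in $S^+$ to zero. Rebuild each tester that involves a site of $S$ or a formerly active site of $S^+$, keeping the logical registers fixed. This is possible because $M_c\ge1$.

All sites of a rebuilt tester are now inactive, so no active workspace reads a rebuilt bit. The clocks controlling all other testers are unchanged. The result is therefore valid.

The changes lie in a set of at most $v\Lambda^C$ bits determined by the violated clauses. Counting preimages, and bounding the changes in the fields and in $V$, the ratio of invalid to valid weight is at most
$$\sum_{v\ge1}\big(CN_0\,e^{\Lambda^{C'}-h}\big)^v .$$
This proves (c) and completes the proof of Lemma 5. ∎

## E Proof of Theorem 2

Let $H_0$ be the energy in Lemma 5(c). It is a sum of clauses with weights $h_c$. The **hard** clauses have weight $h$, and the fields are unit clauses of weight $O(\log\Lambda)\le h$. Let $r_0$ bound the degree and arity. We may assume that every bit occurs in a clause.

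Applying Proposition 1 directly would cost $e^{Ch}$. We first reduce all weights to $O(\log\Lambda)$ while keeping the barriers between valid configurations small.

### E.1 Strong Clauses from Weak Couplings

For three Boolean values, let $\varphi=1+3x_1x_2-4x_1x_2x_3\in\{0,1,4\}$. Its mean on independent Bernoulli$(u)$ inputs is
$$\phi(u)=1+3u^2-4u^3 .$$
We have $\phi(0)=1$ and $\phi(1)=0$. Moreover, **$\phi$ decreases as $u$ moves away from $1/2$ in either direction.**

Replace each bit of $H_0$ by a path made of $\ell$ segments, each with $3r_0\ell^{3r_0}$ spins. Take $\ell$ odd and of order $h^3$, with a large constant. Let $b\le\Lambda^C$ be the number of spins in a path. Charge energy $K$ for each **wall**, meaning a disagreeing pair of adjacent spins. Decode by the majority of the first spins of the segments.

For a clause $c$ with $|c|$ literals, consider all choices of an ordered triple of segments for each literal. For each choice, add the term $h_c\ell^{-3|c|}\prod\varphi$. Each factor evaluates its literal on three previously unused spins in the chosen segments. Call the sum of these terms $E_c$. The resulting program $H_1$ has degree at most three and arity at most $3r_0$.

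For a literal $l$, let $u_l$ be the fraction of segments whose first spin makes it true. Each wall makes at most one segment nonconstant. If every path has at most $h^2+1$ walls, then
$$\Big|E_c-h_c\prod_{l\in c}\phi(u_l)\Big|\le h\,4^{r_0}\cdot\frac{3r_0(h^2+1)}{\ell}\le1.\tag{10}$$
Consequently, correcting any set of minority spins in one path increases $E_c$ by at most $2$, provided that this wall bound holds before and after.

### E.2 The Decoded Law

Choose $\eta=\Lambda^{-C}$ with $30b^2\eta\le\eta_{\mathrm c}$. Let $\Pi_1=\pi_{H_1+V}$ for an $\eta$-small $V$, and take $K=C\log\Lambda$ sufficiently large.

Making a path constant changes the energy other than walls by $O(h)$. There are at most $2b^w$ path configurations with $w$ walls. Hence the probability that some path has more than $h^2$ walls is at most
$$2N_0e^{Ch}\sum_{w>h^2}(be^{-K})^w\le\varepsilon/4 .$$

Condition on the complementary event. The seed of a path is its set of minority spins, which is typical when empty. Put $P=e^{-H_0}$ and
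$$G_c=E_c-h_c\mathbf 1\{s\text{ violates }c\}+2\,\#\{\text{rare seeds of }c\}.$$
By (10), this satisfies (E2). A rare seed with $w$ walls has $\nu$-weight at most $e^{2r_0-Kw}$. So (E3) holds with $m=r_0^2$ when $K$ is large enough.

Lemma 1(a), with $\alpha=1$ and $\Delta=b$, shows that the decoded law is $\pi_{H_0+V'}$ for an $\eta_{\mathrm c}$-small $V'$. Let $\mathcal A$ be the event that the wall bound holds and the decoded configuration is valid. By Lemma 5(c), $\Pi_1(\mathcal A^c)\le\varepsilon/2$. Given $\mathcal A$, the decoded law is $\Pi_0$ with perturbation $V'$. Lemma 5(a) now gives total variation error at most $\varepsilon$ for the final output.

### E.3 Relaxation

Apply Lemma 1(c) with $P$ restricted to valid configurations. By Lemma 5(b),
$$\operatorname{Var}_{\Pi_1(\cdot\mid\mathcal A)}f\le\Lambda^C\tau(\pi)\,\mathcal D(f\circ\Phi).$$
We bound $\mathcal D$ by the unrestricted Dirichlet form of $\Pi_1$.

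**Seed updates.** Compare a path with its constant majority configuration, correcting spins from left to right. The number of walls never exceeds its initial value by more than one. By (10), the remaining energy never exceeds its initial value by more than $O(1)$.

Fix an edge of the dynamics on such a route. The starting configurations that use it differ only in the corrected prefix. If that prefix originally had $w$ walls, the starting probability is at most $Ce^Ke^{-Kw}$ times the probability of either endpoint. The sum of $e^{-Kw}$ over all prefixes is at most $2(1+e^{-K})^b\le C$. Thus this summand is at most $Cbe^K\mathcal E_B(f)$, where $B$ is the path.

**Logical flips.** On $\mathcal T_i$, all paths sharing a clause with $i$ are constant. Both $s$ and $s^i$ are valid, so every hard clause containing $i$ has a true literal on another bit. That literal contributes a zero factor to every term of the clause.

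Flip path $i$ from left to right. The hard clauses containing $i$ keep energy zero throughout. The total energy rises by at most $K+O(\log\Lambda)$, and each intermediate edge determines the starting configuration up to direction. This summand is therefore at most $\Lambda^C\mathcal E_B(f)$.

Summing gives $\mathcal D(f\circ\Phi)\le\Lambda^C\mathcal E(f)$. Since
$$\operatorname{Var}_{\Pi_1}f\le\operatorname{Var}_{\Pi_1(\cdot\mid\mathcal A)}f+\Pi_1(\mathcal A^c)(\operatorname{osc}f)^2,$$
the law $\Pi_1$ satisfies $\mathrm{PI}(\Lambda^C\tau(\pi),\varepsilon)$.

### E.4 Passing to Constant Precision

The program $H_1$ has at most $n\Lambda^C$ bits, bounded degree and arity, and weights $O(\log\Lambda)$. It tolerates every $\Lambda^{-C}$-small perturbation. Apply Proposition 1 to it with $L=O(\log\Lambda)$. Both the size factor $L^{C\log L}$ and the slowdown $e^{CL}$ are $\Lambda^{O(1)}$. The composed decoder is local, which proves Theorem 2. ∎

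## F Proof of Corollary 1

Use $s_i=\mathbf 1\{x_i>0\}$ as logical bits and $|x_i|$ as seeds, rare when $|x_i|<w$. Take $P=e^{-\widehat H}$. For each field or coupling term, put
$$G_c=\widehat H_c(\chi(x))-\widehat H_c(s)+C_0\,\#\{\text{rare seeds of }c\}.$$
This satisfies (E2). The corresponding seed laws are half-Gaussian, reweighted by a bounded factor on $[0,w)$. Their rare probabilities are $O(w)$.

The parameters $\Delta$ and $m=C_0+1$ are absolute, and $\alpha=1$. Choose $\delta'$ with $30\Delta^2\delta'\le\delta$, and then choose $w$ so that (E3) holds. The proof of Lemma 1 does not use that physical coordinates are binary. By part (a), the signs have law $\pi_{\widehat H+V'}$ for a $\delta$-small $V'$, so Theorems 1 and 2 apply to them.

Each one-coordinate conditional law of $\Pi$ is a uniformly bounded perturbation of a standard Gaussian. It therefore satisfies a Poincaré inequality with an absolute constant. By (6), $\mathcal D(f\circ\Phi)\le C\int\|\nabla f\|^2d\Pi$, and Lemma 1(c) completes the proof. ∎
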